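\documentclass{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\sG}{\mathscr{G}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem*{repadv}{Theorem~\ref{thm:adv}}
\newtheorem*{repsto}{Theorem~\ref{thm:sto}}

\title{A Short Analysis of Online Fairness Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the competitive guarantee of Awasthi, Cortes, Mansour and Mohri for resolving complaints about incompatible fairness criteria. The proof compares the online and the offline loss with a single quantity, the total increase of the algorithm's counters. For losses in $[0,B]$, it improves the ratio from $2B+4$ to $B+3$ under the same hypotheses. We analyze the two-phase rule that these authors describe in words. Their pseudocode departs from that rule, and we show that, as printed, it has an unbounded ratio. We also include a short derivation, by standard arguments, of their $\tilde O(\sqrt T)$ regret bounds in the stochastic setting.
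\end{abstract}

\section{Introduction}
\label{sec:intro}

A deployed learning system is judged by many fairness criteria, and some of them exclude one another \citep{kleinberg2017}. Its operator must decide which ones to enforce, and must revise that decision as complaints come in. \citet{acmm2020} modeled this task as an online problem on a graph of incompatibilities. Their main result for arbitrary complaint sequences, Theorem~5 of their paper, is a competitive ratio of $2B+4$, where $B$ bounds the loss of a complaint. The ratio does not depend on the graph.

Why should the graph play no role? The original proof, the only one we know of, answers with a charging scheme. It splits every loss into flows along edges and redistributes the offline loss along these flows, at the price of a factor of two. It then cuts the history of each vertex into intervals, treats the first interval separately, and distinguishes three possible behaviors of the offline solution on each later one.

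We need no edge flows, no redistributed losses and no intervals. The algorithm keeps one counter per vertex. If $U$ is the total amount by which the counters are raised, then
\begin{equation}
\label{eq:two}
\Loss(\cA)\le (B+3)\,U
\qquad\text{and}\qquad
U\le \Loss(\OPT).
\end{equation}
The first inequality is bookkeeping and does not involve the offline solution. The second follows from a potential borrowed from file caching \citep{young2002}. It uses one fact about the graph: the offline solution never holds two adjacent vertices fixed.

The statement being proved needs one correction. The pseudocode of \citet{acmm2020} differs from the two-phase algorithm explained in their text, and their theorem is false for the pseudocode. We prove it, with the better constant, for the two-phase algorithm.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:adv} presents the algorithm, the main theorem and the counterexample. Section~\ref{sec:sto}, which is independent of it, recovers the $\tilde O(\sqrt T)$ regret bounds of the same paper; we do not revisit its $\tilde O(T^{2/3})$ bounds. Section~\ref{sec:related} discusses earlier work. The two theorems are proved in Appendices~\ref{app:adv} and~\ref{app:sto}.

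\section{Fairness Resolution Model}
\label{sec:model}

The criteria $v_1,\dots,v_k$ are the vertices of an undirected graph $\sG$ whose edges join incompatible criteria. We write $N(i)$ for the indices of the neighbors of $v_i$. A \emph{state} $s\in\{0,1\}^k$ records which criteria are \emph{fixed} ($s(i)=1$) and which are \emph{unfixed}. The fixed criteria must form an independent set, and $\sS$ denotes the set of such states. The system starts with nothing fixed. Fixing $v_i$ costs $c_i$ and unfixes its neighbors. At each of $T$ time steps, each criterion receives complaints with a loss in $[0,B]$. The two settings below differ in how these losses arise.

\section{Adversarial Setting}
\label{sec:adv}

\subsection{Description}

Here the losses $\ell_{i,t}\in[0,B]$ are arbitrary, every fixing cost is at least one, and a loss is paid only if its criterion is unfixed. An algorithm $\cA$ passing through the states $s_1=(0,\dots,0),s_2,\dots,s_T$ pays
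\begin{equation}
\label{eq:loss}
\Loss(\cA)=\sum_{t=1}^T\sum_{i=1}^k \ell_{i,t}\,\one\big(s_t(i)=0\big)
+\sum_{t=2}^T\sum_{i=1}^k c_i\,\one\big(s_{t-1}(i)=0,\ s_t(i)=1\big).
\end{equation}
An online algorithm chooses $s_{t+1}$ knowing only the losses up to time $t$. The offline optimum $\OPT$ minimizes \eqref{eq:loss} over all sequences in $\sS$ with the same initial state. The \emph{competitive ratio} of $\cA$ is at most $\rho$ if $\Loss(\cA)\le\rho\,\Loss(\OPT)$ on every input, with no additive constant.

\subsection{Algorithm}

Without edges, each vertex faces a ski-rental problem, and it is enough to fix $v_i$ once its losses add up to $c_i$ \citep{karlin1988}. With edges, a cheap vertex must be kept from repeatedly displacing an expensive one. The remedy of \citet{acmm2020} is to protect a newly fixed vertex $v_j$ by a barrier of height $c_j$. The losses of an unfixed vertex first pay off the barriers of its neighbors, and only afterwards does the vertex run ski rental.

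A vertex needs a rental account only while it is unfixed, and a barrier only while it is fixed. One counter $x_i\in[0,c_i]$ can therefore serve as both. This gives the algorithm of Figure~\ref{alg:adv}, where $(i,\ell)$ denotes a complaint of loss $\ell$ at $v_i$. A complaint takes $O(1+|N(i)|)$ operations. If several vertices receive losses in one time step, we process them in any order and adopt the resulting state for the next step.

\begin{figure}[ht]
\centering
\fbox{\parbox{0.95\textwidth}{
\textbf{Input:} graph $\sG$, fixing costs $c_i$, a sequence of complaints.
\begin{enumerate}
\item Set $x_i=0$ for all $i\in[k]$.
\item Ignore complaints at fixed vertices. On a complaint $(i,\ell)$ with $v_i$ unfixed, treat $\ell$ as a budget:
\begin{enumerate}
\item Spend it on lowering the counters of the fixed neighbors of $v_i$, in any order, until it runs out or these counters are all zero.
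\item Spend what is left on raising $x_i$, until it runs out or $x_i=c_i$.
\item If $x_i$ has just been raised to $c_i$, fix $v_i$.
\end{enumerate}
\end{enumerate}
}}
\caption{The two-phase algorithm. Moving one counter by $\Delta$ uses $\Delta$ of the budget.}
\label{alg:adv}
\end{figure}

The constant in \eqref{eq:two} can be read off from one cycle of a counter. Its rise costs $c_i$ in complaints, the fix costs $c_i$, and its fall costs another $c_i$ in complaints. The complaint that completes the rise may overshoot, by at most $B\le Bc_i$. The proof of the following theorem is in Appendix~\ref{app:adv}.

\begin{theorem}
\label{thm:adv}
For every graph $\sG$, all fixing costs $c_i\ge1$ and all losses in $[0,B]$, the algorithm $\cA$ of Figure~\ref{alg:adv} satisfies $\Loss(\cA)\le(B+3)\,\Loss(\OPT)$. In particular, its competitive ratio is at most $2B+4$.
\end{theorem}

For $B>0$, no deterministic algorithm has a ratio below $B+1$. To see this, take a single vertex of cost one and the losses $0,B,B,\dots$, on which $\OPT$ pays at most one. An algorithm with a finite ratio cannot fix the vertex before it has seen a positive loss, and must fix it eventually. It thus pays at least $B+1$.

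\subsection{Comparison with the original pseudocode}

Figure~6 of \citet{acmm2020} keeps an account $\tau_i$ and a barrier $\kappa_i$ for each vertex, both initially zero. A complaint at an unfixed $v_i$ is added in full to $\tau_i$, and is also used to lower the barriers $\kappa_j$, $j\in N(i)$. (The lowering loop is printed with $\kappa_i$ in place of $\kappa_j$, an evident misprint.) If $\tau_i\ge\max(c_i,\sum_{j\in N(i)}\kappa_j)$, then $v_i$ is fixed, $\kappa_i$ is set to $c_i$, and the accounts of $v_i$ \emph{and of all its neighbors} are reset to zero.

\paragraph{The reset makes the ratio unbounded.}
Take the path $v_1,v_2,v_3$ with costs $C,1,1$, for an integer $C\ge2$, and unit losses, so that $B=1$. Repeat the following round: $C-1$ complaints at $v_1$, one at $v_2$, one at $v_3$. The complaint at $v_2$ fixes $v_2$ and resets $\tau_1$ before it can reach $C$. The complaint at $v_3$ fixes $v_3$ and unfixes $v_2$. Thus $v_1$ is never fixed, and every round costs $C+3$. Keeping $v_1$ and $v_3$ fixed costs one per round, after a one-time payment. The ratio is therefore at least $C+3$, for any $C$.

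\paragraph{Deleting the reset is not enough.}
Take a single edge with $c_1=2$ and $c_2=1$, and let every complaint have loss $B=1/2$. Repeat four complaints at $v_1$ followed by two at $v_2$. With or without the reset of the neighbors, the fourth complaint fixes $v_1$, and the sixth fixes $v_2$, because then $\tau_2=\kappa_1=1$. A round costs $6$, against $1$ for keeping $v_1$ fixed, whereas $2B+4=5$.

\medskip
The original proof relies on two properties that fail in these examples: a vertex keeps its progress toward being fixed, and a vertex is unfixed only after its whole barrier has been paid. The two-phase algorithm has both.

\section{Stochastic Setting}
\label{sec:sto}

\subsection{Description}

Here, at each step, the algorithm fixes at most one vertex, at cost at most $c$, and reaches a state $s$. It then observes and pays a loss in $[0,B]$ for every criterion $i$. Given the past, this loss has an unknown mean $\mu_i^s$. Let $g(s)=\sum_i\mu_i^s$, and let $s^*$ minimize $g$ over $\sS$. The pseudo-regret $\Reg(\cA)$ is the expected total loss of $\cA$ minus that of the optimal policy. The latter is at least $Tg(s^*)$.

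The mean $\mu_i^s$ depends only on the restriction of $s$ to a known set $D_i$, which consists of $i$ and the criteria sharing a \emph{correlation set} with $i$. We call $p_i(s)=(i,s|_{D_i})$ a \emph{configuration}, and let $P\ge2k$ be the number of distinct configurations. As in the analysis of \citet{acmm2020}, we assume that any state can be reached from any other within $k$ steps. We also use their optimization oracle which, given a value for each configuration, returns a state $s\in\sS$ minimizing the sum of the values of $p_1(s),\dots,p_k(s)$.

\subsection{Algorithm}

Figure~\ref{alg:sto} restates their episodic algorithm. In it, $\tau_p$ is the number of observations of configuration $p$ so far, and $\hat\gamma_p$ is their average. The proof of its guarantee is in Appendix~\ref{app:sto}.

\begin{figure}[ht]
\centering
\fbox{\parbox{0.95\textwidth}{
\textbf{Input:} graph $\sG$, sets $D_i$, confidence parameter $L$.
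\begin{enumerate}
\item Visit at most $P$ states so as to observe every configuration.
\item In each episode, using the values of $\tau$ and $\hat\gamma$ at its start:
\begin{enumerate}
\item Ask the oracle for a state $s$ minimizing
$\tilde g(s)=\sum_i\big(\hat\gamma_{p_i(s)}-B\sqrt{L/\tau_{p_i(s)}}\big)$.
\item Move to $s$, and then stay there for $\min_i\tau_{p_i(s)}$ steps.
\end{enumerate}
\end{enumerate}
}}
\caption{The optimistic algorithm for the stochastic setting.}
\label{alg:sto}
\end{figure}

\begin{theorem}
\label{thm:sto}
For $T\ge2$ and $L\ge\log(PT)$, the algorithm of Figure~\ref{alg:sto} has pseudo-regret $O\big((c+kB)\sqrt{kPTL}\big)$. Given the oracle, its time per step is polynomial in $P$.
\end{theorem}

Take $L=\Theta(\log(PT))$ with $L\ge\log(PT)$. If $P\le T$, then $L=O(\log T)$. If $P>T$, the trivial bound $(c+kB)T$ is at most $(c+kB)\sqrt{PT}$. This yields the following.

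\begin{corollary}
With this choice of $L$, the pseudo-regret is $O\big((c+kB)\sqrt{kPT\log T}\big)$.
\end{corollary}

For singleton correlation sets, $P=2k$, and the bound is $O(k^2(c+B)\sqrt{T\log T})$. The same bound holds when the correlation sets are edges of a graph of constant degree. For $P=O(k^{m+1})$, it is $O(k^{m/2+2}(c+B)\sqrt{T\log T})$. In units where $c+B\ge1$, these imply the bounds of Theorem~4, Corollary~1 and Theorem~8 of \citet{acmm2020}, respectively.

\section{Related Work}
\label{sec:related}

The model, the barriers and the two-phase rule are due to \citet{acmm2020}. So is the observation that the loss spent on lowering barriers is at most the total height of the barriers created. The same authors later presented the model for general competing objectives \citep{acmm2024}, and \citet{cmm2026} extended it to continuous states. Our numbering and our remarks on the pseudocode refer to the 2020 arXiv text. We have not compared it with the full text of the later versions.

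Counter-based algorithms are classical in competitive analysis. Examples include snoopy caching \citep{karlin1988} and page migration \citep{black1989}. The analysis closest to ours is that of the \textsc{Landlord} algorithm by \citet{young2002}. There, a file receives a credit equal to its cost on entering the cache, and can be evicted only once the credit is gone. One of the two terms of Young's potential sums cost minus credit over the files in the offline cache. Our potential is that term. Our contribution is to observe that, under an independent set constraint, this term alone bounds the total increase of the counters by the offline loss, with constant one.

The proof of Theorem~\ref{thm:sto} contains no new technique. It combines optimism \citep{auer2002}, as used for combinatorial semi-bandits \citep{kveton2015}, with the doubling episodes of \citet{jaksch2010}. It is shorter than the original because it sums the confidence widths directly, without separating good episodes from bad ones. \citet{cmm2026} argue in a similar way in their continuous model.

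\section{Conclusion}

The competitive guarantee for fairness resolution follows from two inequalities about the total increase of the counters. They give the ratio $B+3$ on every graph, while no deterministic algorithm can do better than $B+1$. We leave open the exact value of the optimal ratio.

\begin{thebibliography}{10}

\bibitem[Auer et~al.(2002)]{auer2002}
P.~Auer, N.~Cesa-Bianchi, and P.~Fischer.
Finite-time analysis of the multiarmed bandit problem.
\emph{Machine Learning}, 47:235--256, 2002.

\bibitem[Awasthi et~al.(2020)]{acmm2020}
P.~Awasthi, C.~Cortes, Y.~Mansour, and M.~Mohri.
Beyond individual and group fairness.
arXiv:2008.09490, 2020.

\bibitem[Awasthi et~al.(2024)]{acmm2024}
P.~Awasthi, C.~Cortes, Y.~Mansour, and M.~Mohri.
A theory of learning with competing objectives and user feedback.
In \emph{ISAIM}, 2024. Also presented at NeurIPS 2022 workshops.

\bibitem[Black and Sleator(1989)]{black1989}
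D.~L. Black and D.~D. Sleator.
Competitive algorithms for replication and migration problems.
Technical Report CMU-CS-89-201, Carnegie Mellon University, 1989.

\bibitem[Cortes et~al.(2026)]{cmm2026}
C.~Cortes, Y.~Mansour, and M.~Mohri.
Beyond binary: Continuous state optimization with graph-structured objectives.
arXiv:2608.09366, 2026.

\bibitem[Jaksch et~al.(2010)]{jaksch2010}
T.~Jaksch, R.~Ortner, and P.~Auer.
Near-optimal regret bounds for reinforcement learning.
\emph{Journal of Machine Learning Research}, 11:1563--1600, 2010.

\bibitem[Karlin et~al.(1988)]{karlin1988}
A.~R. Karlin, M.~S. Manasse, L.~Rudolph, and D.~D. Sleator.
Competitive snoopy caching.
\emph{Algorithmica}, 3:79--119, 1988.

\bibitem[Kleinberg et~al.(2017)]{kleinberg2017}
J.~Kleinberg, S.~Mullainathan, and M.~Raghavan.
Inherent trade-offs in the fair determination of risk scores.
In \emph{ITCS}, 2017.

\bibitem[Kveton et~al.(2015)]{kveton2015}
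B.~Kveton, Z.~Wen, A.~Ashkan, and C.~Szepesv\'ari.
Tight regret bounds for stochastic combinatorial semi-bandits.
In \emph{AISTATS}, 2015. arXiv:1410.0949.

\bibitem[Young(2002)]{young2002}
N.~E. Young.
On-line file caching.
\emph{Algorithmica}, 33:371--383, 2002. arXiv:cs/0205033.

\end{thebibliography}

\appendix

\section{Adversarial Setting}
\label{app:adv}

\begin{repadv}
For every graph $\sG$, all fixing costs $c_i\ge1$ and all losses in $[0,B]$, the algorithm $\cA$ of Figure~\ref{alg:adv} satisfies $\Loss(\cA)\le(B+3)\,\Loss(\OPT)$. In particular, its competitive ratio is at most $2B+4$.
\end{repadv}

\begin{proof}
Let $U$ be the running total of the amounts by which counters are raised in step 2(b). We prove the two inequalities in \eqref{eq:two}.

\emph{The algorithm pays at most $(B+3)U$.}
A counter is raised only when the counters of all fixed neighbors are zero. Hence a vertex $v_j$ has $x_j=0$ whenever it becomes unfixed, as it does initially, and $x_j$ must rise by $c_j$ before $v_j$ is next fixed. The total fixing cost $F$ is therefore at most $U$.

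Each complaint loss that the algorithm pays is spent in step 2(a), spent in step 2(b), or left over. Step 2(b) spends $U$ in total. Step 2(a) spends at most $U$, since the counters start at zero and stay nonnegative. A leftover occurs only when some $v_i$ is being fixed, and it is at most $B\le Bc_i$. Thus
\[
\Loss(\cA)\le F+U+U+BF\le(B+3)\,U.
\]

\emph{The optimum pays at least $U$.}
Let $S^*$ index the vertices currently fixed by $\OPT$, and let
\[
\Phi=\sum_{j\in S^*}(c_j-x_j)\ \ge\ 0.
\]
Initially $U+\Phi=0$. No event increases $U+\Phi$ by more than $\OPT$ pays for it:
\begin{itemize}
\item \emph{$\OPT$ changes its state.} Fixing $v_j$ adds at most $c_j$ to $\Phi$, and unfixing a vertex cannot increase $\Phi$.
\item \emph{A complaint $(i,\ell)$ arrives with $i\notin S^*$.} Then $\OPT$ pays $\ell$. The algorithm spends at most $\ell$, and each unit spent adds at most one to $U+\Phi$.
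\item \emph{A complaint $(i,\ell)$ arrives with $i\in S^*$.} No neighbor of $v_i$ is fixed by $\OPT$, so step 2(a) does not change $\Phi$. Step 2(b) lowers $\Phi$ by exactly as much as it raises $U$.
\end{itemize}
Step 2(c) changes no counter. At the end, therefore, $U\le U+\Phi\le\Loss(\OPT)$.
\end{proof}

The proof applies as written when several vertices receive losses in one time step. A vertex that is unfixed at the start of the step is still unfixed when its own complaint is processed. Hence every complaint loss charged in \eqref{eq:loss} is used as a budget, and every fixing cost charged there comes from an execution of step 2(c).

\section{Stochastic Setting}
\label{app:sto}

We use the Azuma--Hoeffding inequality: if $X_1,\dots,X_n\in[0,B]$ each have conditional mean $\gamma$ given their predecessors, then their average differs from $\gamma$ by more than $B\sqrt{L/n}$ with probability at most $2e^{-2L}$.

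\begin{repsto}
For $T\ge2$ and $L\ge\log(PT)$, the algorithm of Figure~\ref{alg:sto} has pseudo-regret $O\big((c+kB)\sqrt{kPTL}\big)$. Given the oracle, its time per step is polynomial in $P$.
\end{repsto}

\begin{proof}
The running time is clear from Figure~\ref{alg:sto}. Charge each step that ends in a state $s$ with its fixing cost plus $g(s)-g(s^*)$. The pseudo-regret is at most the expected total charge.

\emph{Moving.}
Each completed episode at least doubles some count $\tau_p\in[1,T]$, so there are at most $1+P\log_2T$ episodes. The initial visits and the moves between episodes thus take at most
\[
\min(T,\ 3kP\log_2T)\le\sqrt{3kPT\log_2T}
\]
steps. Each is charged at most $c+kB$.

\emph{Staying.}
Apply the Azuma--Hoeffding inequality to the first $n$ observations of each configuration, for every $n\le T$, padding with the true mean if there are fewer than $n$. Except with probability $2PTe^{-2L}\le1/T$, every estimate $\hat\gamma_p$ is at all times within $B\sqrt{L/\tau_p}$ of its true mean. The exceptional event contributes at most $kB$ in expectation. Outside it, the state $s$ chosen in an episode satisfies $\tilde g(s)\le\tilde g(s^*)\le g(s^*)$, and so
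\[
g(s)-g(s^*)\le g(s)-\tilde g(s)\le 2B\sum_{i=1}^k\sqrt{L/\tau_{p_i(s)}},
\]
with the counts taken at the start of the episode.

Number the staying steps that use configuration $p$ as $n=1,\dots,N_p$, so that $\sum_pN_p\le kT$. At the $n$th such step we have $n\le2\tau_p$, since the earlier episodes contain at most $\tau_p$ of these steps, and so does the current one. By the Cauchy--Schwarz inequality, the total charge of the staying steps is at most
\[
2B\sum_p\sum_{n=1}^{N_p}\sqrt{\frac{2L}{n}}
\le 4B\sqrt{2L}\sum_p\sqrt{N_p}
\le 4B\sqrt{2kPTL}.
\]
Adding the three contributions proves the bound.
\end{proof}

\end{document}
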